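# A PROXIMAL POINT ALGORITHM AND A PRODUCT OF PROJECTIONS ONTO FOUR CONVEX SETS THAT DO NOT CONVERGE WEAKLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-dimensional real Hilbert space we construct a continuous convex function minimized at the origin and two closed linear subspaces with the following property. If the two orthogonal projections are inserted into the proximal point algorithm in a suitable order, then the iterates of a suitable point do not converge weakly. As a consequence, an unrestricted product of the metric projections onto one closed convex cone and three closed linear subspaces may fail to converge weakly. Thus the theorem of Amemiya and Ando does not extend to convex sets, and the theorem of Dye and Reich for three sets does not extend to four.

## 1. Introduction

Many methods of convex optimization treat the parts of a problem one at a time, applying a resolvent for the objective and a nonexpansive mapping for each constraint. When the parts have a common solution, the basic guarantee expected of such a method is weak convergence.

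The prototype is the proximal point algorithm of Martinet [14] and Rockafellar [16]. It converges weakly when a minimizer exists, although Güler [11] showed that it need not converge strongly. Bačák [2] carried it over to complete CAT(0) spaces. In that setting Uddin, Garodia and Khan [17] combined the resolvents $J_\lambda$ of a convex function with three nonexpansive mappings:

$$
\begin{aligned}
w_n&=J_{\lambda_n}x_n, & z_n&=(1-\gamma_n)w_n\oplus\gamma_nT_1w_n,\\
y_n&=(1-\beta_n)z_n\oplus\beta_nT_2z_n,\quad & x_{n+1}&=(1-\alpha_n)T_2z_n\oplus\alpha_nT_3y_n .
\end{aligned}\tag{1.1}
$$

They obtained Δ-convergence, which in a Hilbert space is weak convergence, provided that a common solution exists, $\inf\lambda_n>0$, and $\alpha_n,\beta_n,\gamma_n$ stay in a compact subinterval of $(0,1)$. The last condition makes all four operators act at every step. The parameters in their numerical example tend to $0$ or $1$, so it is natural to ask what happens when operators may be switched off for long periods.

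For metric projections this leads to an old problem. Let $C_1,\dots,C_K$ be closed convex subsets of a Hilbert space with a common point. Does
$$x_{n+1}=P_{C_{i(n)}}x_n$$
converge weakly for every choice of indices? Amemiya and Ando [1] proved in 1965 that it does for linear subspaces, and Bregman [7] proved it for convex sets in cyclic order. Nonlinear unrestricted products were studied further by Bruck [8]. Dye and Reich [9] obtained weak convergence for quasi-periodic orders, for sets with a weak symmetry property, and for arbitrary orders when $K\le3$.

Strong convergence can fail for two convex sets, by Hundal's example [12], and for subspaces, by work of Paszkiewicz [15] and Kopecká and Müller [13]. In all these examples the iterates converge weakly. The work closest to ours is by Borodin and Kopecká, who studied the possible weak cluster points [5] and gave weakly divergent examples with countably many sets [6]. To the best of our knowledge, the problem has remained open for every finite $K\ge4$.

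We answer it in the negative. Theorem 3.1 gives a weakly divergent iteration built from one resolvent and two linear orthogonal projections. Theorem 3.2 turns this into a counterexample with four sets, three of which are subspaces. By [9] and [1], neither the number of sets nor the number of nonlinear sets can be reduced. Corollary 3.1 gives the corresponding counterexample for (1.1). In each case the order of the operators is constructed together with the data.

We borrow three devices. Moving a point slowly through infinitely many orthogonal directions goes back to Genel and Lindenstrauss [10] and Hundal [12]. Producing such a motion from an epigraph and a hyperplane is the mechanism of Hundal's example, as described in [6]. The Gaussian curve in Lemma 2.2 was used by Bauschke and Tung [4]. The new ingredient is the system of four-step loops in Lemma 2.3, which lets the iterates leave a weak neighbourhood and return to it infinitely often.

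## 2. Preliminaries

All Hilbert spaces are real. For a proper convex lower semicontinuous function $f$, we write
$$Jx=\operatorname*{argmin}_y\Big[f(y)+\tfrac12\|y-x\|^2\Big].$$
The metric projection $P_C$ is the resolvent of the indicator function of $C$.

**Lemma 2.1.** ([3]) *The fixed points of $J$ are the minimizers of $f$, and*
$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2 .$$
*If $x_n\rightharpoonup x$ and $x_n-Jx_n\to0$, then $Jx=x$.*

We work in $H=H_1\oplus H_2\oplus H_3\oplus H_4$, where each summand is separable and infinite-dimensional.

**Lemma 2.2.** *There are points $p_0=0,p_1,p_2,\dots$ in $H_1$ such that $\|p_m\|\le\frac14$, $\lim_{l}\langle p_m,p_l\rangle=0$ for every $m$, and $d_m:=p_{m+1}-p_m$ satisfies*
$$\langle d_m,p_l\rangle>0\qquad\text{whenever } l\ge\max\{m,1\}.\tag{2.1}$$

*Proof.* In $H_1=L^2(\mathbb R)$, the functions $\psi(t)(x)=\pi^{-1/4}e^{-(x-2t)^2/2}$ satisfy $\langle\psi(s),\psi(t)\rangle=e^{-(s-t)^2}$. For $m\ge1$ put
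$$t_m=\sum_{1\le k<m}\frac1k,\qquad \rho_m=\frac14\exp\Big(-2\sum_{k\ge m}k^{-2}\Big),\qquad p_m=\rho_m\psi(t_m).$$
Only (2.1) with $m\ge1$ needs checking. For $l>m$ it holds because $\rho_{m+1}>\rho_m$ and $t_{m+1}$ is closer to $t_l$ than $t_m$ is. For $l=m$ it holds because $\rho_{m+1}e^{-1/m^2}>\rho_m$. ∎

Put $L_0=H$ and $\eta_m=20^{-m}$. In the next lemma, $r$ and $s$ are read modulo $4$, and
$$c(0)=0,\qquad c(1)=1,\qquad c(2)=0,\qquad c(3)=2 .$$

**Lemma 2.3.** *There are closed subspaces $L_1,L_2$ of $H$, both containing $H_1\oplus H_3\oplus H_4$, unit vectors $g_{m,r}\in H_2$ and vectors $a_{m,r}\in H_2$ $(m\ge1)$ such that:*

*(i) $g_{m,r},\,g_{m,r+1}\in L_{c(r)}$ and $a_{m,r}\perp L_{c(r)}$;*

*(ii) if $l<m$, then $\langle g_{m,r+1}-g_{m,r}+a_{m,r},\,g_{l,s}\rangle=\eta_m$ and $\langle g_{m,0},g_{l,s}\rangle=0$;*

*(iii) if $l\ge m$, then $\langle a_{m,r},g_{l,s}\rangle=0$.*

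*Proof.* Define $\chi(r,s)$ by the following table.

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $s\in\{1,2\}$ | $0$ | $1$ | $2$ | $3$ |
| $s\in\{3,0\}$ | $0$ | $1$ | $-2$ | $-1$ |

On $H_2=\ell^2(\mathbb N\times\mathbb Z_4)$, let $G$ be the symmetric matrix whose diagonal $4\times4$ blocks are the identity and whose entry in position $((m,r),(l,s))$ is $\eta_m\chi(r,s)$ for $l<m$. The squared Hilbert–Schmidt norm of $G-I$ is at most
$$288\sum_{m\ge2}(m-1)400^{-m}<1 .$$
Hence $G$ is bounded, positive and invertible.

Let $g_{m,r}$ and $g^*_{m,r}$ be the images of the standard basis under $G^{1/2}$ and $G^{-1/2}$. These systems are biorthogonal, and the first has Gram matrix $G$. Taking orthogonal complements in $H$, put
$$L_1=\{g^*_{m,3},g^*_{m,0}:m\ge1\}^\perp,\qquad L_2=\{g^*_{m,1},g^*_{m,2}:m\ge1\}^\perp .$$
Finally, let $a_{m,0}=a_{m,2}=0$ and
$$a_{m,1}=4\eta_m\sum_{l<m}(g^*_{l,3}+g^*_{l,0}),\qquad a_{m,3}=4\eta_m\sum_{l<m}(g^*_{l,1}+g^*_{l,2}).$$

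Biorthogonality gives (i) and (iii). The difference $\chi(r+1,s)-\chi(r,s)$ equals $1$, except when $r=1$, $s\in\{3,0\}$ or $r=3$, $s\in\{1,2\}$. In those cases it equals $-3$, and exactly then $\langle a_{m,r},g_{l,s}\rangle$ equals $4\eta_m$ rather than $0$. Together with $\chi(0,s)=0$, this proves (ii). ∎

We denote the orthogonal projection onto $L_c$ by $P_c$. Thus $P_0=I$.

**Definition 2.1.** A *mark* for a step from $y$ to $y'$ is a pair $(c,a)$ such that $c\in\{0,1,2\}$, $y,y'\in L_c$ and $a\perp L_c$. We call $c$ the *index* of the step and
$$\nu=y'-y+a$$
its *normal*. A sequence $\{y_n\}$ is *marked* if each step from $y_n$ to $y_{n+1}$ carries a mark. The normal of this step is denoted by $\nu_n$.

Note that $P_c\nu=y'-y$, and that every step admits the mark $(0,0)$.

## 3. Main Results

We first construct the path that the iterates will follow again and again. By (2.1), the numbers
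$$\mu_l=\min\{\langle d_m,q\rangle:\ 0\le m\le l,\ q\in[p_l,p_{l+1}]\},\qquad l\ge1,$$
are positive. Choose multiples of four $N_1<N_2<\cdots$ inductively, so large that $\varepsilon_m=N_m^{-2/3}$ satisfies
$$N_m\varepsilon_m^2\le\min\{\mu_m/2,\ 2^{-m-2}\},\tag{3.1}$$
$$\eta_m\varepsilon_m\varepsilon_{m-1}\ge 1/N_m\qquad(m\ge2).\tag{3.2}$$
This is possible because $N_m\varepsilon_m^2=N_m^{-1/3}$ and $N_m\varepsilon_m=N_m^{1/3}$. Note that $\varepsilon_m$ decreases and $\varepsilon_m\le N_m\varepsilon_m^2$.

The *vertices of level $m$* are
$$v_{m,i}=p_m+\frac{i}{N_m}d_m+\varepsilon_mg_{m,i},\qquad 0\le i<N_m .$$
Let $\Gamma\subset H_1\oplus H_2$ be the polygonal path that starts at $0$ and passes through these vertices in lexicographic order. It lies in the ball of radius $\frac12$ about $0$.

**Lemma 3.1.** *The edges of $\Gamma$ can be marked so that the normal $\nu$ of every edge satisfies $\langle\nu,v\rangle\ge0$ for all $v\in\Gamma$.*

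*Proof.* Give the edge $[0,v_{1,0}]$ the mark $(0,0)$. Give the edge leaving $v_{m,i}$ the mark $(c(i),\varepsilon_ma_{m,i})$. This is permitted by Lemma 2.3(i), including for the last edge of level $m$, since $g_{m,3},g_{m+1,0}\in L_2$.

By linearity it suffices to consider a vertex $v=q+\varepsilon_lg_{l,s}$, where $q\in[p_l,p_{l+1}]$. For the first edge, $\langle v_{1,0},v\rangle\ge\mu_l-\varepsilon_l\ge0$. The edge leaving $v_{m,i}$ has normal
$$\nu=\frac{d_m}{N_m}+h+\varepsilon_ma_{m,i},\qquad
h=\begin{cases}\varepsilon_m(g_{m,i+1}-g_{m,i}),& i<N_m-1,\\ \varepsilon_{m+1}g_{m+1,0}-\varepsilon_mg_{m,3},& i=N_m-1.\end{cases}$$

Suppose that $l<m$. Both $g_{m,0}$ and $g_{m+1,0}$ are orthogonal to $g_{l,s}$. So, for either form of $h$, Lemma 2.3(ii) and (3.2) give
$$\langle\nu,v\rangle\ge-\frac1{N_m}+\eta_m\varepsilon_m\varepsilon_l\ge0 .$$

Suppose that $l\ge m$. We have $\|h\|\le2\varepsilon_m$ and $N_m\varepsilon_m\le N_l\varepsilon_l$. So Lemma 2.3(iii) and (3.1) give
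$$N_m\langle\nu,v\rangle\ge\mu_l-2N_m\varepsilon_m\varepsilon_l\ge\mu_l-2N_l\varepsilon_l^2\ge0 .\qquad∎$$

Next we run through longer and longer initial parts of $\Gamma$. A component in $H_3$ keeps the norm close to $1$.

**Lemma 3.2.** *There are a marked sequence $\{y_n\}$ in $H_1\oplus H_2\oplus H_3$ and numbers $\delta_n\ge0$ with $\sum\delta_n<\infty$ such that $\|y_n\|\to1$ and*
$$\langle\nu_n,y_{n+1}\rangle\le\delta_n,\qquad \langle\nu_n,y_k\rangle\ge-\delta_n\quad(k>n).\tag{3.3}$$
*Each index occurs infinitely often. One subsequence of $\{y_n\}$ lies in $H_3$ and converges weakly to $0$, and another converges weakly to $v_{1,0}\neq0$.*

*Proof.* Choose integers $2\le m_1<m_2<\cdots$ inductively as follows. Let $\Gamma_j$ be the part of $\Gamma$ from $0$ to $v_{m_j,0}$, and let $S_j$ be the sum of the norms of the normals of its edges. Take $m_{j+1}$ so large that
$$\varepsilon_{m_{j+1}}S_j\le2^{-j},\qquad \langle p_{m_j},p_l\rangle\le2^{-j}\quad\text{for all } l\ge m_{j+1}.\tag{3.4}$$

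Put $r(v)=(1-\|v\|^2)^{1/2}$. This function is $1$-Lipschitz for $\|v\|\le\frac12$. We use the vectors of an orthonormal basis of $H_3$ one after another. At any moment $e$ denotes the *current* vector and $e'$ the next one.

**Construction.** The sequence consists of rounds $j=1,2,\dots$. In round $j$ write $m=m_j$, $M=m_{j+1}$ and $N=N_M$. The round starts at the current vector $e=0+r(0)e$.

Divide each edge of $\Gamma_j$ into $Q$ equal pieces. For each piece $[v,v']$ in turn, lying on an edge with mark $(c,a)$, do the following.

**(A)** Step from $v+r(v)e$ to $v'+r(v')e$, with the mark $(c,a/Q)$.

**(B)** Pass through points $v'+r(v')(\cos\theta\,e+\sin\theta\,e')$, where $\theta$ increases from $0$ to $\pi/2$ in finitely many equal steps, all marked $(0,0)$. Then $e'$ becomes current.

By taking $Q$ large and then subdividing the turns finely, we make the sum of the squared lengths of all these steps at most $2^{-j}$. We have now reached $v_{m,0}+r(v_{m,0})e$. Put
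$$b_i=\cos\frac{i\pi}{2N}\,\big(p_m+r(p_m)e\big)+\sin\frac{i\pi}{2N}\,e',\qquad 0\le i\le N,$$
and finish the round as follows.

**(C)** Step to $b_0+\varepsilon_Mg_{M,0}$, with the mark $(0,0)$.

**(D)** For $0\le i<N$, step from $b_i+\varepsilon_Mg_{M,i}$ to $b_{i+1}+\varepsilon_Mg_{M,i+1}$, with the mark $(c(i),\varepsilon_Ma_{M,i})$.

**(E)** Step from $e'+\varepsilon_Mg_{M,0}$ to $e'$, with the mark $(0,0)$. Then $e'$ becomes current.

Every point of the round has norm $1$ or $(1+\varepsilon_M^2)^{1/2}$, and every index occurs in the round. The starting points of the rounds are orthonormal vectors of $H_3$. Each round also contains a point $v_{1,0}+r(v_{1,0})e$, with a different basis vector $e$ each time. So only (3.3) remains to be proved.

We use two properties of the construction. First, all coordinates in $H_3$ are nonnegative, and once a basis vector has ceased to be current, its coordinate stays zero. Second, the component in $H_1\oplus H_2$ of a point of round $j'$ either lies on $\Gamma$ or has the form
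$$t\,p_{m_{j'}}+\varepsilon_{m_{j'+1}}\,g_{m_{j'+1},s},\qquad 0\le t\le1.\tag{3.5}$$

Let the $n$-th step belong to round $j$, and put $u=y_{n+1}-y_n$. In cases (A) and (B) both endpoints are unit vectors, so
$$\langle\nu_n,y_{n+1}\rangle=\langle u,y_{n+1}\rangle=\tfrac12\|u\|^2 .$$

**Steps of type (A).** Let $\nu$ be the normal of the edge containing $[v,v']$. Then
$$\nu_n=\nu/Q-(r(v)-r(v'))e .$$
By Lemma 3.1, $\langle v'-v,v\rangle=\langle\nu,v\rangle/Q\ge0$, and hence $r(v)\ge r(v')$. If $y_k$ lies on the turn that follows the step, then
$$\langle\nu_n,y_k-y_{n+1}\rangle=(r(v)-r(v'))\,r(v')(1-\cos\theta)\ge0,$$
so $\langle\nu_n,y_k\rangle\ge0$.

After that turn, $\langle\nu_n,y_k\rangle=\langle\nu,y_k\rangle/Q$. By Lemma 3.1, this is nonnegative if the component of $y_k$ in $H_1\oplus H_2$ lies on $\Gamma$. Otherwise that component has the form (3.5) with $j'\ge j$. The $H_1$-component of $\nu$ is a positive multiple of some $d_l$ with $l<m$, so (2.1) gives $\langle\nu,y_k\rangle\ge-\varepsilon_M\|\nu\|$. We may therefore take
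$$\delta_n=\tfrac12\|u\|^2+\varepsilon_M\|\nu\|/Q .$$
By (3.4), the second terms add up to at most $2^{-j}$ over the round.

**Steps of type (B).** Here $\nu_n=u$. For a later point of the same turn, $\langle u,y_k\rangle\ge0$ because the cosine decreases on $[0,\pi/2]$. After the turn, the $e$-coordinate of $y_k$ vanishes, while the $e'$-coordinates of $u$ and $y_k$ are nonnegative. So again $\langle u,y_k\rangle\ge0$, and we take $\delta_n=\frac12\|u\|^2$.

**Steps of types (C) and (E).** Their lengths are at most $3\varepsilon_m$ and $\varepsilon_m$. Since $\|y_k\|\le2$, we may take $\delta_n=2\|u\|$. These two numbers add up to at most $8\varepsilon_m\le2^{1-j}$.

**Steps of type (D).** Here $\nu_n=b_{i+1}-b_i+h$, where $h=\varepsilon_M(g_{M,i+1}-g_{M,i}+a_{M,i})$. By Lemma 2.3,
$$\langle h,g_{l,s}\rangle=\eta_M\varepsilon_M\quad(l<M),\qquad |\langle h,g_{l,s}\rangle|\le2\varepsilon_M\quad(l\ge M).\tag{3.6}$$
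The points $b_i$ lie on a quarter of a unit circle. Therefore
$$\langle\nu_n,y_{n+1}\rangle\le 2N^{-2}+2\varepsilon_M^2\le4\varepsilon_M^2,$$
and $\langle\nu_n,y_k\rangle\ge-2\varepsilon_M^2$ for the remaining points of part (D).

Any point $y_k$ after part (D) has zero $e$-coordinate and nonnegative $e'$-coordinate. If $v$ is its component in $H_1\oplus H_2$, then
$$\langle\nu_n,y_k\rangle\ge\Lambda(v):=\langle h-\tau p_m,v\rangle,\qquad \tau=\cos\frac{i\pi}{2N}-\cos\frac{(i+1)\pi}{2N}\in\Big[0,\frac2N\Big].$$
If $v$ is a vertex of level $l<M$, then (3.6) and (3.2) give
$$\Lambda(v)\ge\eta_M\varepsilon_M\varepsilon_{M-1}-\frac1{8N}\ge0 .$$
If $v$ is a vertex of level $l\ge M$, or has the form (3.5) with $j'>j$, then (3.6) and (3.4) give
$$\Lambda(v)\ge-2\varepsilon_M^2-2^{1-j}/N .$$
Since $\Lambda$ is linear, this last bound holds on all of $\Gamma$. We take $\delta_n=4\varepsilon_M^2+2^{1-j}/N$. By (3.1), these $N$ numbers add up to at most $2^{-M}+2^{1-j}$.

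Thus the sum of the $\delta_n$ over round $j$ is at most $8\cdot2^{-j}$, and $\sum\delta_n<\infty$. ∎

We now use $H_4$ to remove the errors.

**Lemma 3.3.** *There is a bounded marked sequence $\{z_n\}$ in $H$, with $z_{n+1}\ne z_n$, whose normals satisfy*
$$\langle\nu_n,z_{n+1}\rangle=0,\qquad\langle\nu_n,z_k\rangle\ge0\quad(k>n).\tag{3.7}$$
*It has two distinct weak cluster points, each index occurs infinitely often, and $z_n\in L_1\cap L_2$ for infinitely many $n$.*

*Proof.* Start from Lemma 3.2, and denote the marks by $(c_n,a_n)$. Replacing $\delta_n$ by $2^{-n}+\sum_{k\le n}2^{k-n}\delta_k$, we may assume that $0<\delta_{n-1}\le2\delta_n$.

Let $\{h_n\}$ be orthonormal in $H_4$. For $n\ge2$ put
$$Y_n=y_n+\xi_n,\qquad \xi_n=\sqrt{\delta_{n-1}}\,h_{n-1}+4\sum_{k\le n-2}\sqrt{\delta_k}\,h_k .$$
The sequence $\{\xi_n\}$ converges strongly to some $\xi$, so $\|Y_n\|$ has a positive limit. With the same marks, $\{Y_n\}$ has the normals
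$$\bar\nu_n=\nu_n+\sqrt{\delta_n}\,h_n+3\sqrt{\delta_{n-1}}\,h_{n-1}.$$
By (3.3),
$$0\le\langle\bar\nu_n,Y_{n+1}\rangle\le2\delta_n+12\delta_{n-1}\le26\delta_n,$$
and for $k\ge n+2$,
$$\langle\bar\nu_n,Y_k\rangle\ge3\delta_n+12\delta_{n-1}\ge\tfrac{27}{26}\langle\bar\nu_n,Y_{n+1}\rangle .\tag{3.8}$$

The numbers $\sigma_n=\langle\bar\nu_n,Y_{n+1}\rangle/\|Y_{n+1}\|^2$ are nonnegative and summable. After discarding finitely many terms and renumbering, we have $\sigma_n\le\frac12$ and $\|Y_k\|\le\frac{27}{26}\|Y_n\|$ for all $n,k$. Put
$$t_1=1,\qquad t_{n+1}=(1-\sigma_n)t_n,\qquad z_n=t_nY_n .$$
Then $t_n$ decreases to some $t>0$.

With the mark $(c_n,t_na_n)$, the step from $z_n$ to $z_{n+1}$ has normal $t_n(\bar\nu_n-\sigma_nY_{n+1})$. This vector is orthogonal to $z_{n+1}$ by the definition of $\sigma_n$. Its inner product with $z_k$, $k\ge n+2$, is nonnegative by (3.8), since
$$\sigma_n\langle Y_{n+1},Y_k\rangle\le\tfrac{27}{26}\langle\bar\nu_n,Y_{n+1}\rangle .$$

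Consecutive terms differ because their components in $H_4$ have different supports. The points $t\xi$ and $t(v_{1,0}+\xi)$ are weak cluster points. The starting points of the rounds give terms in $H_3\oplus H_4\subset L_1\cap L_2$. ∎

The next lemma shows that a single convex function can drive all the steps.

**Lemma 3.4.** *Let $\{z_n\}$ be as in Lemma 3.3, with indices $c_n$, and let $\varepsilon>0$. There are a $1$-Lipschitz sublinear function $\varphi:H\to[0,\infty)$ and positive integers $M_n$ such that the resolvent $J$ of $f=\frac12\varphi^2$ satisfies*
$$\|(P_{c_n}J)^{M_n}z_n-z_{n+1}\|\le\varepsilon2^{-n},\qquad\|Jz_n-z_n\|\le\varepsilon2^{-n}.\tag{3.9}$$

*Proof.* Put $R=\sup\|z_n\|$, $u_n=z_{n+1}-z_n$, and
$$\ell_n(x)=-\frac{\langle\nu_n,x\rangle}{\|\nu_n\|},\qquad s_n=\frac{\|u_n\|^2}{\|\nu_n\|}.$$
Since $P_{c_n}\nu_n=u_n\ne0$, we have $0<s_n\le\|\nu_n\|$.

We choose $\kappa_n$, $q_n$ and $M_n$ inductively. First take $\kappa_n\in(0,1]$ such that
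$$R\kappa_n\le\varepsilon2^{-n},\qquad R\kappa_n\le\tfrac12\kappa_kq_k^{M_k}s_k\quad\text{for all }k<n.\tag{3.10}$$
Then put
$$q_n=1-\frac{\kappa_n^2s_n}{(1+\kappa_n^2)\|\nu_n\|}\in(0,1),$$
and take $M_n\ge1$ with $q_n^{M_n}\|u_n\|\le\varepsilon2^{-n}$. Define
$$\varphi(x)=\max\Big\{0,\ \sup_n\kappa_n\ell_n(x)\Big\}.$$

Fix $n$ and $\theta\in[q_n^{M_n},1]$, and let $x=z_{n+1}-\theta u_n$. By (3.7), $\ell_n(x)=\theta s_n$. The resolvent of $f_n=\frac12\max\{0,\kappa_n\ell_n\}^2$ maps $x$ to
$$x'=x+\tau\frac{\nu_n}{\|\nu_n\|},\qquad\text{where}\quad \ell_n(x')=\frac{\theta s_n}{1+\kappa_n^2},\quad\tau=\kappa_n^2\ell_n(x').$$
This resolvent fixes $0$, so $\|x'\|\le R$.

We claim that $\varphi(x')=\kappa_n\ell_n(x')$. If $k<n$, then $\ell_k(x)\le0$ by (3.7), because $x\in[z_n,z_{n+1}]$. Hence
$$\kappa_k\ell_k(x')\le\tau\le\kappa_n\ell_n(x').$$
If $k>n$, then (3.10) gives
$$\kappa_k\ell_k(x')\le R\kappa_k\le\tfrac12\kappa_n\theta s_n\le\kappa_n\ell_n(x').$$
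This proves the claim.

Thus $f\ge f_n$ everywhere, with equality at $x'$, and so $Jx=x'$. It follows that
$$P_{c_n}J(z_{n+1}-\theta u_n)=x+\frac{\tau}{\|\nu_n\|}u_n=z_{n+1}-q_n\theta u_n .$$
Iterating from $\theta=1$ gives the first inequality in (3.9). The second follows from $\tau\le R\kappa_n$. ∎

We can now prove the main theorems.

**Theorem 3.1.** *In a separable infinite-dimensional Hilbert space there are a continuous convex function $f\ge0$ with $f(0)=0$, two linear orthogonal projections $P_1,P_2$, a point $x_1$, and a sequence $i(n)\in\{0,1,2\}$ taking each value infinitely often, such that*
$$x_{n+1}=P_{i(n)}Jx_n\qquad(P_0=I)$$
*does not converge weakly.*

*Proof.* Let $z$ and $z'$ be distinct weak cluster points of $\{z_n\}$. Apply Lemma 3.4 with $\varepsilon=\|z-z'\|/10$. Start from $x_1=z_1$ and apply the blocks $(P_{c_1}J)^{M_1},(P_{c_2}J)^{M_2},\dots$ in this order.

Let $X_n$ be the iterate at the start of the $n$-th block. The blocks are nonexpansive, so
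$$\|X_{n+1}-z_{n+1}\|\le\|X_n-z_n\|+\varepsilon2^{-n}.$$
Hence $\|X_n-z_n\|\le\varepsilon$ for all $n$. If the iterates converged weakly to $x$, weak lower semicontinuity of the norm would give $\|x-z\|\le\varepsilon$ and $\|x-z'\|\le\varepsilon$. This contradicts the choice of $\varepsilon$. ∎

**Theorem 3.2.** *Every infinite-dimensional Hilbert space contains a closed convex cone $C$ and closed linear subspaces $E_0,E_1,E_2$ with the following property. For some starting point, and some order in which each of the four sets occurs infinitely often, the successive metric projections do not converge weakly. Moreover, $E_0$ is a hyperplane containing $E_1$ and $E_2$, and every second projection is onto $C$.*

*Proof.* Keep the objects from the preceding proof. In $H\oplus\mathbb R$ put
$$C=\{(x,t):t\ge\varphi(x)\},\qquad E_c=L_c\times\{0\}\quad(c=0,1,2).$$
Since $\varphi\ge0$, projecting $(x,0)$ onto $C$ amounts to minimizing $\|y-x\|^2+\varphi(y)^2$. Therefore
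$$P_C(x,0)=(Jx,\varphi(Jx)),\qquad P_{E_c}P_C(x,0)=(P_cJx,0).$$
Project $(x_1,0)$ successively onto $C,E_{i(1)},C,E_{i(2)},\dots$. The resulting sequence has $\{(x_n,0)\}$ as a subsequence, so it does not converge weakly.

An arbitrary infinite-dimensional Hilbert space is the orthogonal sum of a copy of $H\oplus\mathbb R$ and a closed subspace. Adding that subspace to each of the four sets gives the general case. ∎

We return to the scheme (1.1).

**Corollary 3.1.** *In a separable infinite-dimensional Hilbert space there are a continuous convex function minimized at $0$, linear orthogonal projections $T_1,T_2,T_3$, a starting point, and parameters $\lambda_n=1$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, such that $\alpha_n=\beta_n=\gamma_n=\frac12$ for infinitely many $n$ and the sequence (1.1) does not converge weakly.*

*Proof.* Keep $f$, $\varepsilon$ and $x_1$ from the proof of Theorem 3.1. Take $T_1=P_1$, $T_2=I$, $T_3=P_2$ and $\beta_n=\frac12$. One step of (1.1) is the nonexpansive mapping
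$$S_{\alpha,\gamma}=\big((1-\alpha)I+\alpha P_2\big)\big((1-\gamma)I+\gamma P_1\big)J,$$
which fixes $0$. The choices $(\alpha,\gamma)=(0,0),(0,1),(1,0)$ give $P_0J$, $P_1J$ and $P_2J$.

Use the same blocks as before, but insert one application of $S_{1/2,1/2}$ before the $n$-th block whenever $z_n\in L_1\cap L_2$. For such $n$,
$$\|S_{1/2,1/2}z_n-z_n\|\le\|Jz_n-z_n\|\le\varepsilon2^{-n}.$$
So the iterates at the starts of the enlarged blocks stay within $2\varepsilon$ of the $z_n$.

Changing $\alpha$ or $\gamma$ by $s$ changes $S_{\alpha,\gamma}x$ by at most $|s|\,\|x\|$. Move all parameters equal to $0$ or $1$ into $(0,1)$, by amounts whose sum is at most $\varepsilon/\|x_1\|$. The same iterates then stay within $3\varepsilon$ of the $z_n$. Weak convergence would imply $\|z-z'\|\le6\varepsilon$, which is false. ∎

In particular, the bounds on the parameters in [17, Theorem 3.1] cannot be replaced by
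$$\sum\alpha_n(1-\alpha_n)\beta_n(1-\beta_n)\gamma_n(1-\gamma_n)=\infty,$$
even when the three mappings are linear orthogonal projections.

Finally, a standard argument shows that Theorem 3.1 needs both projections.

**Proposition 3.1.** *Let $f$ be a proper convex lower semicontinuous function on a Hilbert space, and let $D$ be a closed convex set with $\omega=D\cap\operatorname{argmin}f\neq\emptyset$. Then every sequence with $x_{n+1}\in\{Jx_n,P_DJx_n\}$ converges weakly.*

*Proof.* If $P_D$ is used only finitely often, this is the result of [16]. Suppose that it is used infinitely often. By Lemma 2.1, $\|x_n-p\|$ is nonincreasing for each $p\in\omega$, and both $Jx_n-x_n$ and $x_{n+1}-x_n$ tend to $0$. So every weak cluster point minimizes $f$.

Let $x_{n_k}\rightharpoonup q$, and let $n_k'\ge n_k$ be the first step at which $P_D$ is used. Passing to a subsequence, we have $x_{n_k'}\rightharpoonup p$. Since $x_{n_k'+1}\in D$, it follows that $p\in\omega$. Also $\|x_{n_k'}-q\|\le\|x_{n_k}-q\|$, because $Jq=q$. With $\rho=\lim\|x_n-p\|$, we obtain in the limit
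$$\rho^2+\|p-q\|^2\le\rho^2-\|p-q\|^2 .$$
Hence $q=p\in\omega$. A Fejér monotone sequence with respect to $\omega$ whose weak cluster points all lie in $\omega$ converges weakly [3]. ∎

## 4. Numerical Example

The following table illustrates the loops of Lemma 2.3. It is not used in the proofs.

Take two vertices $v\in L_1$ and $v'\in L_2$ of level $l$, and follow one loop of a level $m>l$. We measure the changes of the inner products with $v$ and $v'$ in units of $\eta_m\varepsilon_m\varepsilon_l$. The loop contributes the values of $\chi$. By (3.2), the motion in $H_1$ contributes at most $\frac18$ per step in absolute value. For illustration, let that contribution be $-0.1$.

| Step | Operator being iterated | Total change against $v$ | Total change against $v'$ |
|---|---|---|---|
| 1 | $J$ | $0.9$ | $0.9$ |
| 2 | $P_1J$ | $1.8$ | $-2.2$ |
| 3 | $J$ | $2.7$ | $-1.3$ |
| 4 | $P_2J$ | $-0.4$ | $-0.4$ |

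The inner product with $v$ falls only while $P_2$ is in use, and $P_2$ does not fix $v$. Likewise, the inner product with $v'$ falls only while $P_1$ is in use. Yet both have fallen by the end of the loop. This is how the iterates can move away from earlier vertices without violating nonexpansiveness.

## 5. Conclusion

In an infinite-dimensional Hilbert space, a common solution does not guarantee weak convergence when a resolvent and two orthogonal projections may be applied in any order. Together with [9], Theorem 3.2 shows that unrestricted products of projections onto $K$ intersecting closed convex sets in such a space always converge weakly if and only if $K\le3$. Our order contains longer and longer periods during which an operator is not used, so it is consistent with the positive results for cyclic and quasi-periodic orders [7, 9] and with the convergence theorem of [17].
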